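# An Approximation Scheme with ETH-Optimal Exponent for Euclidean MIN-BISECTION in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

For every fixed $d\ge 2$ we give a randomized algorithm that splits $n$ points of $\mathbb R^d$ into two halves so that the sum of the Euclidean distances across the split is within a factor $1+\epsilon$ of the minimum. Its running time is $O(n)+2^{\tilde O(\epsilon^{-(d-1)/(d+2)})}$. We also prove that, under the randomized Exponential Time Hypothesis, the exponent $(d-1)/(d+2)$ cannot be lowered for any $d\ge2$. In the plane this exponent is $1/4$.

## 1 Introduction

An instance of Euclidean MIN-BISECTION is a multiset $V$ of $n$ points of $\mathbb R^d$, with $n$ even. The task is to divide $V$ into two equal parts with the smallest sum of distances between the parts. Fernandez de la Vega, Karpinski and Kenyon [FKK02] gave two approximation schemes for it. One uses a polar grid and works in fixed dimension. The other works in every metric space and takes time $2^{O(1/\epsilon^6)}n^2$. The first was extended to doubling metrics in [CEM18], and the second was developed further in [FKK04]. All these time bounds are at least exponential in $1/\epsilon$. On the line the problem can be solved exactly in polynomial time [KLS12].

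The two schemes of [FKK02] suggest a question that we have not seen asked: *how much does a fixed dimension save in the dependence on $\epsilon$?* We determine the exponent in every dimension. Throughout, constants may depend on $d$, and $\tilde O$ hides powers of $\log(1/\epsilon)$. The running time of our algorithm counts arithmetic operations.

**Theorem 1.** *For every fixed $d\ge2$ there is a randomized algorithm which, with probability at least $3/4$, finds a bisection of cost at most $(1+\epsilon)\mathrm{OPT}$ in time*
$$O(n)+2^{\tilde O\left(\epsilon^{-(d-1)/(d+2)}\right)}.$$

We use the randomized Exponential Time Hypothesis (ETH) in the following form [IPZ01]: no bounded-error randomized algorithm decides 3-SAT with $M$ clauses in time $2^{o(M)}$.

**Theorem 2.** *Assume the randomized ETH. Let $d\ge2$ and $c<(d-1)/(d+2)$. No randomized algorithm finds, with probability at least $3/4$, a bisection of cost at most $(1+\epsilon)\mathrm{OPT}$ in $\mathbb R^d$ in time $n^{O(1)}2^{O(\epsilon^{-c})}$. This holds even for points with polynomially bounded integer coordinates.*

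Conditionally optimal exponents are known for several other geometric problems, including Euclidean TSP [KNW21] and problems solved by shifting [M07], [CKO26]. There the exponent is $d-1$. Here it stays below $1$.

The following picture, which is not part of the proofs, explains its value. Spread $k^d$ points over the unit cube, so that $\mathrm{OPT}\approx k^{2d}$. About $k^{d-1}$ independent binary choices can be transmitted across the cube, and each is worth about $1/k$. Together they affect the cost by a fraction $\epsilon\approx k^{-d-2}$.

Our algorithm uses random dissections [A98], the low rank of distant interactions that underlies multipole methods [GR87], and pairwise randomized rounding [S01]. From [FKK02] we take the idea of guessing the placement of the outliers. The main new step is a random quadratic penalty which removes short-range interactions across cell boundaries and, up to a negligible error, never lowers the objective. Outliers can make this penalty too large. We therefore apply it to the difference between a bisection and a fractional optimum that depends on the guess.

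Our lower bound simulates an Ising model (cf. [B82]) on a grid of the size used in cube wiring [BBKMZ20]. The closest construction we know is Emmerich's NP-hardness proof for Riesz energy subset selection in the plane [E26]. It encodes spins by small squares, joins them into chains, and repairs first the squares and then the chains. Our argument has the same outline. That reduction loses polynomial factors, however, and we can only afford $n^{\gamma}$ for arbitrarily small $\gamma$. We use polygons with many vanishing moments, and straight wires that pass through one another because their interaction cancels by symmetry.

We begin with an elementary observation, which gives the bound to beat. Put
$$w_x=\sum_{x'\in V}|x-x'|,\qquad W=\sum_{x\in V}w_x .$$
For real vectors $z,z'$ indexed by points, put
$$E(z,z')=-\sum_{x,x'}z_xz'_{x'}|x-x'|,\qquad E(z)=E(z,z).$$
Call $z$ *balanced* if $\sum_xz_x=0$. A bisection is a balanced $\sigma\in\{\pm1\}^V$, and its cost is $(W+E(\sigma))/4$. Up to normalization, $E(\sigma)$ is the energy distance between the two halves [SR13]. Let $E^*$ be its minimum over all bisections.

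**Proposition 1.** *In every dimension, $0\le E^*\le W/(n-1)$. A uniformly random bisection satisfies $\mathbb E\,E(\sigma)=W/(n-1)$.*

**Proof:** The form $E$ is nonnegative on balanced vectors ([S38], or Lemma 1 below). For a random bisection and distinct vertices $x,x'$ we have $\mathbb E\,\sigma_x\sigma_{x'}=-1/(n-1)$. ∎

It follows that
$$E(\sigma)\le E^*+\epsilon W\ \Longrightarrow\ \mathrm{COST}(\sigma)\le(1+\epsilon)\mathrm{OPT}\ \Longrightarrow\ E(\sigma)\le E^*+2\epsilon W. \tag{1}$$
So a random bisection suffices unless $n=O(1/\epsilon)$, and in that case we can try all $2^{O(1/\epsilon)}$ bisections. This gives the exponent $1$ in any dimension. Letting $d$ grow in Theorem 2 shows that, under the randomized ETH, the exponent $1$ is optimal when the dimension is part of the input.

## 2 Organization of the paper

Section 3 collects three facts about the form $E$. Section 4 describes the algorithm and proves Theorem 1. Section 5 describes the reduction and proves Theorem 2.

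## 3 Preliminary results

For $r>0$ let $g_r(u)=e^{-|u|^2/r^2}$ and $\varphi_r(u)=(4/(\pi r^2))^{d/4}e^{-2|u|^2/r^2}$. Direct integration gives
$$-|u|=\frac1{\sqrt\pi}\int_0^\infty(g_r(u)-1)\,dr,\qquad g_r(x-x')=\int_{\mathbb R^d}\varphi_r(x-p)\varphi_r(x'-p)\,dp. \tag{2}$$
Write $G_r(z)=\sum_{x,x'}z_xz_{x'}g_r(x-x')$ and $\hat z(\xi)=\sum_xz_xe^{\mathrm i\langle\xi,x\rangle}$.

**Lemma 1.** *We have $G_r(z)\ge0$ for every $z$. If $z$ is balanced, then for a constant $c_d>0$,*
$$E(z)=\frac1{\sqrt\pi}\int_0^\infty G_r(z)\,dr=c_d\int\frac{|\hat z(\xi)|^2}{|\xi|^{d+1}}\,d\xi .$$

**Proof:** By (2), $G_r(z)$ is the integral of a square. The two formulas follow from (2) and from $|u|=c_d\int(1-\cos\langle\xi,u\rangle)|\xi|^{-d-1}d\xi$. In both, the constant term cancels because $z$ is balanced. ∎

**Lemma 2.** *Let $0\le j\le d$ be an integer and let $\psi_j(u)=|u|^je^{-|u|^2}$. For balanced $z$ and $r>0$,*
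$$\Big|\sum_{x,x'}z_xz_{x'}\,\psi_j\big((x-x')/r\big)\Big|=O(E(z)/r).$$

**Proof:** We claim that $\hat\psi_j(\xi)=O((1+|\xi|)^{-d-1})$. This is clear for $j=0$. For $j\ge1$, a smooth dyadic partition of unity writes $\psi_j$ as a Schwartz function plus $\sum_{i\ge0}2^{-ij}f_i(2^iu)$. The $f_i$ are supported in a fixed ball, and their derivatives of each order are bounded uniformly in $i$. The transform of the $i$-th term is therefore $O(2^{-i(d+j)}(1+2^{-i}|\xi|)^{-d-j-1})$. Summing over $i$ proves the claim.

By Fourier inversion, the sum in the lemma is at most a constant times
$$\int|\hat z(\xi)|^2r^d(1+r|\xi|)^{-d-1}d\xi\le\frac1r\int|\hat z(\xi)|^2|\xi|^{-d-1}d\xi .$$
Now apply Lemma 1. ∎

The next lemma says that the best completion of a partial bisection is close to the best fractional completion.

**Lemma 3.** *Let $0<\theta<1$ and let $(X,C)$ be a partition of $V$. Suppose that $|x|\le2\theta^d$ for all $x\in C$ and that $\sum_{x\in C}|x|\le2$. Let $\tau\in\{\pm1\}^X$ be such that*
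$$\Pi_\tau=\Big\{z\in[-1,1]^C:\ \sum z_x=-\sum\tau_x\Big\}$$
*is nonempty. Let $f(z)=E(\tau+z)$, where vectors are extended by zero. Suppose that $y\in\Pi_\tau$ minimizes $f$ over $\Pi_\tau$ to within $\theta$. Then $\Pi_\tau$ contains sign vectors, and any sign vector $z^*$ minimizing $f$ among them satisfies $E(z^*-y)=O(\theta)$.*

**Proof:** Let $\mu=\min_{\Pi_\tau}f$. We round a minimizer as follows. While there are $j\ge2$ coordinates in $(-1,1)$, take the closest pair $x,x'$ among the corresponding points. Add $\xi$ to $z_x$ and subtract it from $z_{x'}$, where $\xi$ has mean zero and takes the two extreme values that keep $z$ in $\Pi_\tau$. This decreases $j$. It raises the expectation of $f$ by $2\,\mathbb E\xi^2\,|x-x'|\le8|x-x'|$. A single fractional coordinate cannot remain, because $\sum z_x$ is an integer of the same parity as $|C|$.

The $j$ points lie within $2\theta^d$ of the origin, and at least half of them lie within $4/j$. By a volume argument, $|x-x'|=O(\min(\theta^d,1/j)\,j^{-1/d})$. The sum of these bounds over all $j$ is $O(\theta)$. Hence $f(z^*)\le\mu+O(\theta)$. Finally,
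$$\mu\le f\Big(\frac{y+z^*}2\Big)=\frac{f(y)+f(z^*)}2-\frac{E(z^*-y)}4 ,$$
which gives the lemma. ∎

## 4 The Approximation Scheme

We assume that $\epsilon$ is smaller than a suitable constant and put
$$\theta=\epsilon^{1/(d+2)},\qquad \ell=\lceil\ln(1/\epsilon)\rceil .$$
We will find a bisection with $E(\sigma)\le E^*+\tilde O(\epsilon W)$ in time $O(n)+2^{\tilde O(\theta^{1-d})}$. By (1), dividing $\epsilon$ by a polylogarithmic factor then gives Theorem 1. A quantity is *negligible* if, uniformly over the instances, it is $o(\epsilon^c)$ for every fixed $c$.

**Dissections.** Take the nested grids of dyadic cubes with sides $1,\frac12,\frac14,\dots$. Shift them by a uniform vector of $[0,1]^d$, and then apply a uniformly random orthogonal map. We call the result a *dissection*, and its cubes *cells*.

After preprocessing, there will be at most $1/\epsilon$ points, all within distance $2$ of the origin and at mutual distance at least $\epsilon^4$. Let $s_0$ be the largest power of two below $\epsilon^4/\sqrt d$. The *tree* of a set $Y\subseteq V$ has root $Y$. Its other nodes are the nonempty sets $Y\cap S$, for cells $S$ of side at least $s_0$. It has $O(n\ell)$ nodes, each with $O(1)$ children, and its leaves are single points.

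**Pruned search.** Let $Y\subseteq Z\subseteq V$. Let $F(\sigma)=\sigma^TA\sigma+\langle b,\sigma\rangle+\text{const}$ be a function on $\{\pm1\}^Z$, with $A$ symmetric. The procedure $\mathrm{PRUNE}(F,Y)$ works up the tree of $Y$ and builds a list of sign vectors on each node $U$.

The candidates at a leaf are the two signs. The candidates at any other node are all combinations of vectors from the lists of its children. We scan the candidates $\tau$ in increasing order of
$$\sum_{x,x'\in U}A(x,x')\tau_x\tau_{x'}+\sum_{x\in U}b_x\tau_x .$$
We keep $\tau$ unless a vector $\tau'$ already kept has the same coordinate sum and satisfies
$$\Big|\sum_{x\in U}A(x,x')(\tau_x-\tau'_x)\Big|\le\epsilon^4\quad\text{for all }x'\in Z\setminus U .$$
The output is the list at the root.

**The penalty.** Fix a dissection and let $I=[\epsilon^5,\theta]$. For $r\in I$, let $s(r)$ be the least power of two that is at least $r/\theta$. Write $x\sim_r x'$ if $x$ and $x'$ lie in the same cell of side $s(r)$. Call $p\in\mathbb R^d$ *$r$-near* if it is within $\ell r$ of the boundary of its cell of side $s(r)$. Let $\omega_r(p)=2^d$ if $p$ is $r$-near, and $\omega_r(p)=1$ otherwise. Define
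$$K_r(x,x')=\mathbf 1[x\sim_rx']\int\omega_r(p)\,\varphi_r(x-p)\varphi_r(x'-p)\,dp\qquad(r\in I),$$
and $K_r(x,x')=g_r(x-x')$ for $r\notin I$. The *penalty* is the quadratic form
$$P(z)=\frac1{\sqrt\pi}\int_I\ \sum_{x,x'}z_xz_{x'}\big(K_r(x,x')-g_r(x-x')\big)\,dr .$$

### 4.1 The Algorithm

1. If $n>1/\epsilon$ or $W=0$, output a uniformly random bisection.
2. Scale so that $W=n$, and put the origin at a point of minimum weight $w_x$. Move each point by at most $\epsilon^2$ so that the points become distinct elements of $\epsilon^4\mathbb Z^d$. Now $\sum_x|x|\le2$.
3. If $n\le\theta^{-d}$, let $C=\emptyset$. Otherwise draw $R$ uniformly from $[\theta^d,2\theta^d]$ and let $C=\{x\in V:|x|\le R\}$. The set of *outliers* is $X=V\setminus C$.
4. Draw a dissection and run $\mathrm{PRUNE}(E,X)$ with $Z=V$. (If $X=\emptyset$, the list consists of the empty vector.) If $C=\emptyset$, output the balanced vector of the list and stop.
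5. Draw a second, independent dissection, and let $P$ be its penalty. For each $\tau$ in the list of Step 4 with $\Pi_\tau\neq\emptyset$, do the following.
   - (a) Find $y_\tau\in\Pi_\tau$ minimizing the convex function $E(\tau+z)$ to within $\theta$.
   - (b) Let $F_\tau(z)=E(\tau+z)+P(z-y_\tau)$. Run $\mathrm{PRUNE}(F_\tau,C)$ with $Z=C$ and the second dissection.
   - (c) The resulting list has one vector for each possible sum. Let $z_\tau$ be the one in $\Pi_\tau$.
6. Output the cheapest of the bisections $\tau+z_\tau$.

If the claimed time bound is exceeded, the algorithm stops with an arbitrary bisection. Step 5(a) takes time polynomial in $1/\epsilon$. So does computing all matrix entries to within $\epsilon^{10}$, by quadrature where necessary. Errors of this size affect none of the estimates below, and we ignore them.

### 4.2 Analysis of Correctness

**Definition 1.** *In a run of* PRUNE*, a node $U$ has* **width** *at most $w$ if the submatrix of $A$ on $U\times(Z\setminus U)$ is entrywise within $\epsilon^6$ of a matrix of rank at most $w$.*

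**Lemma 4.** *(a) For every $\sigma\in\{\pm1\}^Z$, the restriction of $\sigma$ to $Y$ can be replaced by a vector of the output list with the same sum, so that $F$ increases by at most $\epsilon$.*

*(b) If the entries of $A$ are $O(1)$ and every node has width at most $w$, then* PRUNE *takes time $\epsilon^{-O(w+1)}$.*

**Proof:** (a) Follow the procedure up the tree. When we reach $U$, the restriction of the current $\sigma$ to $U$ is a candidate. If it was discarded, replace it by the vector $\tau'$ that caused this. The terms of $F$ inside $U$ do not increase in total, and the cross terms increase by at most $2n\epsilon^4$. The total increase is $O(n^2\ell\epsilon^4)\le\epsilon$.

(b) Consider the vectors $\tau$ kept at $U$ with a given sum. Their images $(\sum_{x\in U}A(x,x')\tau_x)_{x'\notin U}$ are $\epsilon^4$-separated in the maximum norm. They have norm $O(n)$ and lie within $\epsilon^5$ of a subspace of dimension $w$. A volume argument in that subspace bounds their number by $\epsilon^{-O(w)}$. There are at most $n+1$ sums, and each node has $O(1)$ children. ∎

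The next lemma is the main step. It is also the reason for rotating the dissection.

**Lemma 5.** *Let $z\in[-2,2]^C$ be a fixed balanced vector. Up to negligible additive terms, $P(z)\ge0$ for every dissection, and $\mathbb E\,P(z)\le O(\ell^2\theta)\,E(z)$.*

**Proof:** Fix $r\in I$ and put $s=s(r)$. The $L^2$ norm of $\varphi_r$ is $1$, and its $L^2$ norm outside the ball of radius $\ell r$ is $e^{-\Omega(\ell^2)}$. By Cauchy–Schwarz, cutting $\varphi_r$ off at this radius changes $g_r$ and $K_r$ negligibly.

For a cell $S$ of side $s$, let $u_S(p)=\sum_{x\in S}z_x\varphi_r(x-p)$. Then
$$G_r(z)=\int\Big(\sum_Su_S\Big)^2dp,\qquad\sum_{x,x'}z_xz_{x'}K_r(x,x')=\int\omega_r\sum_Su_S^2\,dp .$$
Since $2\ell r<s$, after the cutoff at most $\omega_r(p)$ of the numbers $u_S(p)$ are nonzero. The first assertion now follows from Cauchy–Schwarz.

For the second, let $\nu\le2d\ell\theta$ be the probability that a given point is $r$-near. It is the same for all points. Let $q(x-x')=\Pr[x\not\sim_rx']$. If $x$ and $x'$ are both within $\ell r$ of $p$ and lie in different cells, then $p$ is $r$-near. So whenever $x$ and $x'$ are within $\ell r$ of $p$,
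$$\mathbf 1[x\sim_rx']\,\mathbf 1[p\text{ is }r\text{-near}]=\mathbf 1[p\text{ is }r\text{-near}]-\mathbf 1[x\not\sim_rx'] .$$
Taking expectations, we get, with $u=x-x'$ and up to a negligible term,
$$\mathbb E\,K_r(x,x')-g_r(u)=(2^d-1)\,\nu\,g_r(u)-2^d\,q(u)\,g_r(u). \tag{3}$$

For $|u|\le s$ we have $1-q(u)=\mathbb E\prod_i(1-|u_i|/s)$, where the $u_i$ are the coordinates of $u$ in the random frame. By rotation invariance, $q(u)=\sum_{j=1}^dc_j'(|u|/s)^j$, with constants $c'_j$ depending only on $d$. Hence
$$q(u)g_r(u)=\sum_{j=1}^dc'_j\,(r/s)^j\,\psi_j(u/r)$$
for $|u|\le s$. For $|u|>s\ge r/\theta$, both sides are negligible.

Thus, up to a negligible term, (3) is a combination of $\psi_0(u/r),\dots,\psi_d(u/r)$ with coefficients $O(\ell\theta)$. By Lemma 2, its quadratic form at $z$ is $O(\ell\theta E(z)/r)$. Integration over $I$ contributes a further factor $O(\ell)$. ∎

We turn to the widths. Call a function *$r$-smooth* if it has the form $x\mapsto\int e^{-a|x-p|^2/r^2}d\mu(p)$, where $a\in\{1,2\}$ and $\mu\ge0$ has mass $O(1)$. For fixed $x'$, both $g_r(x-x')$ and the integral in the definition of $K_r(x,x')$ are $r$-smooth functions of $x$.

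**Lemma 6.** *Let $Q$ be a cube of side $t\le1$. Suppose that $f_r$ is $r$-smooth for each $r\ge t$, and that $\int_t^\infty(f_r-1)\,dr$ converges absolutely on $Q$. Then on $Q$ this integral differs negligibly from a polynomial of degree less than $\ell$.*

**Proof:** Restrict $e^{-a|x-p|^2/r^2}$ to a line and extend it to a complex variable. Within distance $r\sqrt\ell$ of the real axis its modulus is at most $e^{2\ell}$. By Cauchy's estimate, on $Q$ the function $f_r$ differs from its Taylor polynomial of degree $\ell-1$ at the center by at most $(O(t)/(r\sqrt\ell))^\ell$. The integral of this error over $r\ge t$ is at most $(O(1)/\sqrt\ell)^\ell$, which is negligible. ∎

**Lemma 7.** *In Step 5(b), every node has width $\tilde O(\theta^{1-d})$.*

**Proof:** By (2), the matrix of $F_\tau$ is
$$A(x,x')=\frac1{\sqrt\pi}\int_0^\infty(K_r(x,x')-1)\,dr .$$
The root has width $0$. Consider a node $C\cap S$, where $S$ has side $s$. Partition $S$ into the maximal cells $Q$ whose side $t$ satisfies $t\le\theta s$ or $\ell t\le\mathrm{dist}(Q,\partial S)$. By maximality, such a cell has $t>\theta s/2$ and lies within $3\ell t$ of $\partial S$. So there are $O(\ell(s/t)^{d-1})$ cells of side $t$, and $O(\ell\theta^{1-d})$ in all.

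Fix such a $Q$ and a point $x'\in C\setminus S$. For $r<t$ and $x\in C\cap Q$, the value $K_r(x,x')$ is negligible:

- If $\ell t\le\mathrm{dist}(Q,\partial S)$, then $0\le K_r\le2^dg_r\le2^de^{-\ell^2}$.
- If $t\le\theta s$ and $r\ge\epsilon^5$, then $r\in I$ and $s(r)\le s$, so $K_r=0$.
- If $r<\epsilon^5$, then $K_r=g_r\le e^{-1/\epsilon^2}$.

Now let $r\ge t$. If $r\in I$, the indicator $\mathbf 1[x\sim_rx']$ is constant for $x\in S$. So in all cases $K_r(\cdot,x')$ agrees on $Q$ with an $r$-smooth function. By Lemma 6, $A(\cdot,x')$ differs negligibly on $C\cap Q$ from a polynomial of degree less than $\ell$. The rows indexed by $C\cap Q$ therefore contribute at most $\ell^d$ to the width. ∎

**Lemma 8.** *With probability at least $9/10$, every node in Step 4 has width $\tilde O(\theta^{1-d})$.*

**Proof:** Let $X_0=V$ if $n\le\theta^{-d}$, and $X_0=\{x\in V:|x|>\theta^d\}$ otherwise. Then $X\subseteq X_0$ and $|X_0|\le2\theta^{-d}$. Let $\Sigma$ be the sphere $|x|=R$; if $n\le\theta^{-d}$, let it be empty. By Markov's inequality and a union bound over $O(\ell^2)$ events, with probability at least $9/10$ the following hold for all powers of two $s,t\in[s_0,1]$:

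- At most $\tilde O(\theta^{-d}\,t/s)$ points of $X_0$ are within $3\ell t$ of the boundary of their cell of side $s$.
- At most $\tilde O(\theta^{-d}\,t/\theta^d)$ points of $X_0$ are within $3\ell t$ of $\Sigma$.

Consider a node $U=X\cap S$, where $S$ has side $s$, and put $\Gamma=\partial S\cup\Sigma$. For the root put $\Gamma=\Sigma$. Every segment from $U$ to $V\setminus U$ meets $\Gamma$. Cover $U$ by the maximal cells $Q$ that meet $U$ and whose side $t$ satisfies $t=s_0$ or $\ell t\le\mathrm{dist}(Q,\Gamma)$. A cell of the first kind contains one point. A cell of the second kind contributes at most $\ell^d$ to the width, by (2) and Lemma 6, as in the previous proof.

It remains to count these cells. There are $O(1)$ of side $1$. Any other, of side $t$, lies within $3\ell t$ of $\partial S$ or of $\Sigma$. We bound the number near $\partial S$ both by volume and by the number of points available. It is at most
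$$\tilde O\Big(\min\big\{(s/t)^{d-1},\ \theta^{-d}\,t/s\big\}\Big)\le\tilde O(\theta^{1-d}),$$
where we use the first term if $s/t\le1/\theta$ and the second otherwise. In the same way, the number near $\Sigma$ is
$$\tilde O\Big(1+\min\big\{(\theta^d/t)^{d-1},\ \theta^{-d}\,t/\theta^d\big\}\Big)\le\tilde O(\theta^{1-d}).$$
There are $O(\ell)$ values of $t$. ∎

**Proof of Theorem 1:** If the algorithm stops in Step 1, apply Proposition 1 and Markov's inequality. Otherwise, the moves in Step 2 change each $E(\sigma)$ by at most $2\epsilon^2n^2\le2\epsilon n$. So it is enough to achieve $E(\sigma)\le E^*+\tilde O(\epsilon n)$ for the moved points.

By Lemmas 4(b), 7 and 8, with probability at least $9/10$ the algorithm finishes in time $2^{\tilde O(\theta^{1-d})}$. If $C=\emptyset$, Lemma 4(a) completes the proof. Assume then that $C\ne\emptyset$. This implies $n>\theta^{-d}$, and hence $\theta^2\le\epsilon n$.

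By Lemma 4(a), the list of Step 4 contains a vector $\tau$ whose best completion $z^*$ satisfies $E(\tau+z^*)\le E^*+\epsilon$. Lemma 3 gives $E(z^*-y_\tau)=O(\theta)$. The vector $z^*-y_\tau$ is balanced and does not depend on the second dissection. By both parts of Lemma 5 and Markov's inequality, $P(z^*-y_\tau)\le\tilde O(\theta^2)$ with probability at least $9/10$. In that case, up to a negligible term,
$$E(\tau+z_\tau)\le F_\tau(z_\tau)\le F_\tau(z^*)+\epsilon\le E^*+2\epsilon+\tilde O(\theta^2)\le E^*+\tilde O(\epsilon n).$$
The first inequality is Lemma 5 and the second is Lemma 4(a). The total failure probability is at most $1/5$. ∎

## 5 A Lower Bound with the Same Exponent

For a graph $G$, let $\mathrm{uncut}(G)$ be the least number of edges left uncut by a bipartition of its vertices. We use the following consequence of the quasilinear PCP theorem [D07] and the linear-size reductions of [PY91].

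**Fact.** *There are constants $\Delta\ge2$ and $\delta>0$ and a polynomial time reduction with the following property. It maps a 3-CNF formula with $M$ clauses to an integer $b$ and a graph $G$ with $N\le M\log^{O(1)}M$ vertices and maximum degree at most $\Delta$. If the formula is satisfiable, then $\mathrm{uncut}(G)\le b$. Otherwise $\mathrm{uncut}(G)\ge b+\delta N$.*

We first represent $G$ by straight lines. A *link* is a pair of intersecting axis-parallel lines, together with a demand that the two lines receive equal signs, or that they receive opposite signs.

**Lemma 9.** *In randomized polynomial time, with probability $1-o(1)$, we can find $O(N)$ distinct axis-parallel lines of a grid $\{1,\dots,k\}^d$, where $k=\Theta(N^{1/(d-1)})$, and a set of links between them, with the following properties.*

*(a) Each line is in at most $\Delta$ links. Each grid point is the intersection point of at most one link.*

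*(b) Give the links between directions $i<j$ any weight $c_{ij}>0$. Then for a number $c_*$ equal to one of these weights, some signing of the lines violates links of total weight $c_*\,\mathrm{uncut}(G)$. From a signing that violates total weight $v$, we can read off a bipartition of $G$ with at most $v/c_*$ uncut edges.*

**Proof:** Subdivide every edge of $G$ once. This gives a bipartite graph $G'$ with $N'=O(N)$ vertices. Let $k_0=\lceil(2N')^{1/(d-1)}\rceil$. By independent uniformly random injections, place the old vertices in $\{2,4,\dots,2k_0\}^{d-1}$ and the new ones in $\{1,3,\dots,2k_0-1\}^{d-1}$. Give each vertex the line of direction $d$ above its position.

An edge $uv$ of $G'$, with $u$ old, will be given a height $\eta$. Put
$$p_t=(v_1,\dots,v_t,u_{t+1},\dots,u_{d-1},\eta),\qquad0\le t\le d-1 .$$
For $1\le t\le d-1$, the edge uses the line of direction $t$ through $p_{t-1}$ and $p_t$. Links at $p_0,\dots,p_{d-1}$ join these lines into a chain from the line of $u$ to the line of $v$. Two edges *conflict* if, for some $t$, they have the same pattern $(v_1,\dots,v_{t-1},u_{t+1},\dots,u_{d-1})$.

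Split $G'$ into $\Delta$ matchings. Fix a matching, an index $t$ and a pattern. When vertices are exposed one at a time, each is uniform on at least half of the positions for its side. So $j$ given edges of the matching all have the pattern with probability at most $(4k_0^{2-d})^j$. For $j=12k_0$, the probability that some $j$ edges have it is at most
$$\binom{N'}{j}(4k_0^{2-d})^j\le(2ek_0/j)^j\le2^{-j}.$$
By a union bound, with probability $1-o(1)$ every edge conflicts with $O(k_0)$ others. Greedy coloring then gives conflicting edges different heights, using $O(k_0)$ heights. All the lines are now distinct.

Among the first $d-1$ coordinates of $p_t$, exactly $t$ are odd. So if two edges had links at the same point, these links would have the same index $t$, and the edges would share a line of direction less than $d$. This proves (a).

Each edge of $G$ has become a chain of $2d$ links whose inner lines belong to no other chain. Let one link of each chain demand opposite signs, and let the others demand equal signs. Fix the signs of the two end lines. If they differ, the whole chain can be satisfied. If they agree, some link must be violated, and we can violate any one link alone. All chains use the same pairs of directions, so their lightest links have the same weight $c_*$. This proves (b). ∎

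We now describe the object that stores one sign. Fix an even integer $m\ge d+4$. Constants may from now on depend on $m$.

**Definition 2.** *The* **ring** *with center $p$ and radius $r$ consists of the $2m$ points $p+r(\cos\frac{\pi j}m\,e_1+\sin\frac{\pi j}m\,e_2)$, $0\le j<2m$. Its* **alternating vector** *$\alpha(p,r)$ has the value $(-1)^j$ at the $j$-th point.*

Since $m$ is even, $\alpha(p,r)$ is invariant under reflection in each coordinate hyperplane through $p$.

**Lemma 10.** *(a) Among the balanced sign vectors on a ring, $E$ is minimized by $\pm\alpha(p,r)$ only.*

*(b) If $|x-p|\ge2r$, then $\sum_{x'}\alpha(p,r)_{x'}|x-x'|=O(r^m|x-p|^{1-m})$.*

*(c) Let $u=p-p'$, with $|u|\ge4\max(r,r')$. Then*
$$E\big(\alpha(p,r),\alpha(p',r')\big)=(rr')^m\Big(\Phi(u)+O\big((r+r')|u|^{-2m}\big)\Big).$$
*Here $\Phi$ is continuous away from $0$ and homogeneous of degree $1-2m$, and $\Phi(e_i)=\Phi(-e_i)>0$ for every $i$.*

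**Proof:** (a) On the unit ring, the matrix of $E$ is circulant with entries $-2\sin\frac{\pi j}{2m}$. Summing a geometric series gives its eigenvalues
$$\frac{2\sin(\pi/2m)}{\cos(\pi/2m)-\cos(\pi t/m)},\qquad0\le t<2m .$$
Balanced vectors have no component at $t=0$. Among the other eigenvalues the unique smallest is at $t=m$, with eigenvector $\alpha$. All sign vectors have the same norm, so (a) follows.

(b), (c) Let $\zeta=x_1+\mathrm ix_2$, and let $\partial,\bar\partial$ be the derivatives in $\zeta,\bar\zeta$. The sum $\sum_j(-1)^je^{\mathrm i\pi j(a-b)/m}$ equals $2m$ if $a-b\equiv m\pmod{2m}$, and $0$ otherwise. So Taylor's formula gives, for a function $f$ smooth on the disc spanned by the ring,
$$\sum_x\alpha(p,r)_x\,f(x)=\frac{2m}{m!}\,r^m(\partial^m+\bar\partial^m)f(p)+O\big(r^{m+1}\sup|D^{m+1}f|\big).$$
The derivatives of $|u|$ of order $j$ are $O(|u|^{1-j})$. One application of the formula gives (b). Applying it to each of the two rings gives the expansion in (c), with
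$$\Phi(u)=-(2m/m!)^2\,(\partial^m+\bar\partial^m)^2|u| .$$

It remains to check the sign. Write $(a)_j=a(a-1)\cdots(a-j+1)$. Since $m$ is even, $(\frac12)_m<0$. At $\pm e_1$ and $\pm e_2$ we differentiate $(\zeta\bar\zeta)^{1/2}$ and find
$$(\partial^m+\bar\partial^m)^2|u|=2(\tfrac12)_{2m}+2(\tfrac12)_m^2=2(\tfrac12)_m\big[(\tfrac12-m)_m+(\tfrac12)_m\big].$$
This is negative, because $(\frac12-m)_m>|(\frac12)_m|$. At $\pm e_i$ with $i\ge3$ we differentiate $(1+\zeta\bar\zeta)^{1/2}$ at $\zeta=0$ and find $2\,m!\,(\frac12)_m<0$. ∎

### 5.1 The Construction

After $m$, we choose a large integer constant $\rho$, and after $\rho$ a small constant $\lambda\in(0,1/16]$. Put $h_i=\rho^i$ for $1\le i\le d$. Let $L$ be a multiple of $2h_d$; it will be a small power of $k$.

1. Take the lines and links of Lemma 9, and scale the grid by $L$.
2. On each line of direction $i$, take the points whose $i$-th coordinate has the form $(j+\frac12)h_i$, with $j\in\mathbb Z$, and lies between $L/2$ and $(k+\frac12)L$. Center a ring of radius $\lambda h_i$ at each of them. We call $j$ the *index* of the ring. The rings of one line form a *wire*.
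3. Consider each link, at a grid point $p$, between directions $i<j$. Multiply by $2^{1/m}$ the radius of the ring at $p+\frac12h_ie_i$. Do the same to the ring at $p+\frac12h_je_j$ if the link demands opposite signs, and to the ring at $p-\frac12h_je_j$ otherwise.
4. Let $V$ be the union of all the rings.

We have $n=O(k^dL)$ and $W=O(n^2kL)$. The centers of two distinct rings on wires of directions $i$ and $j$ are at distance at least $\max(h_i,h_j)/2\ge1$. Each of the two radii is at most a quarter of this distance, so Lemma 10(b) and (c) apply.

For a ring $a$ with center $p_a$, radius $r_a$ and index $j$, put $\beta_a=(-1)^j\alpha(p_a,r_a)$. A bisection is *regular* if it equals $\sum_as_a\beta_a$ with all $s_a=\pm1$. It is *straight* if, in addition, $s_a$ is constant on each wire. Straight bisections correspond to signings of the lines.

The rings of a wire within $L/2$ of one of its grid points form a *window*. The windows partition the wire. For regular $\sigma$ we have
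$$E(\sigma)=\sum_{a,b}s_as_b\,E(\beta_a,\beta_b).$$
Let $E_{\rm loc}(\sigma)$ be the part of this sum in which $a$ and $b$ lie on the same wire, or in two windows at the same grid point. Two lines that do not meet are at least $L$ apart, and two lines that meet are orthogonal. So every omitted pair is at distance at least $L/2$, and Lemma 10(c) gives
$$|E(\sigma)-E_{\rm loc}(\sigma)|=O(n^2L^{1-2m}). \tag{4}$$

### 5.2 The Analysis

For suitable $\rho$ and $\lambda$, which do not depend on $G$ or $L$, the following three lemmas hold.

**Lemma 11.** *Any bisection can be made regular, in polynomial time, without increasing $E$.*

**Lemma 12.** *Any regular bisection can be made straight, in polynomial time, without increasing $E_{\rm loc}$.*

**Lemma 13.** *There are weights $c_{ij}>0$, independent of $G$ and $L$, such that for straight $\sigma$ the value $E_{\rm loc}(\sigma)$ equals the total weight of the violated links plus a number independent of $\sigma$.*

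We first derive the theorem from them.

**Proof of Theorem 2:** Suppose that such an algorithm exists, where without loss of generality $c>0$. Choose $\gamma>0$ with $c(d+2+4\gamma)<d-1$. Choose $m$ so that also $\gamma(2m-3)>2d$. Let $L$ be the least multiple of $2h_d$ above $k^\gamma$, and let $\epsilon=\Theta(k^{-d-2-4\gamma})$. Then the bound in (4) is $o(1)$, and
$$\epsilon W=O\big(k^{-d-2-4\gamma}\cdot k^{2d+1+3\gamma}\big)=O(k^{d-1-\gamma})=o(N).$$

Round the coordinates to multiples of $n^{-2}$. This changes $W$ and every $E(\sigma)$ by $O(1)$. After scaling, the coordinates are integers of size $O(n^3)$. Run the algorithm on this instance. By (1), with probability at least $3/4$ it returns a bisection with $E(\sigma)\le E^*+o(N)$ on the original points.

Apply Lemmas 11 and 12. By (4), we obtain a straight bisection whose value of $E_{\rm loc}$ is within $o(N)$ of the minimum over straight bisections. By Lemmas 13 and 9(b), it yields a bipartition of $G$ with at most $\mathrm{uncut}(G)+o(N)$ uncut edges. For large $N$ this decides whether the formula is satisfiable.

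The total time is $M^{O(1)}2^{O(\epsilon^{-c})}$. By the choice of $\gamma$, we have $\epsilon^{-c}=O(N^{1-\gamma'})$ for some $\gamma'>0$. As $N\le M\log^{O(1)}M$, the time is $2^{o(M)}$, contrary to the hypothesis. ∎

It remains to prove the three lemmas.

**Proof of Lemma 11:** In this proof the constants may depend on $\rho$ but not on $\lambda$. Call a ring *bad* if $\sigma$ is not $\pm\alpha$ on it, and let $B$ be the number of bad rings. Write $\sigma=\sigma_0+\sigma_1$, where $\sigma_1$ is the restriction to the bad rings. Both parts are balanced. Let $\sigma_1'$ be alternating on every bad ring. We show that $E(\sigma_0+\sigma_1')\le E(\sigma)$.

The centers are $1$-separated and $m-1>d$. So at any point of $V$, the bounds of Lemma 10(b) for all the other rings add up to $O(\lambda^m)$. With $e_0=E(\alpha(0,1))$, this gives
$$|E(\sigma_0,\sigma_1)|+|E(\sigma_0,\sigma_1')|=O(\lambda^mB),\qquad E(\sigma_1')=e_0\sum_{a\text{ bad}}r_a+O(\lambda^mB). \tag{5}$$

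To bound $E(\sigma_1)$ from below, discard the scales $r>\sqrt\lambda$ in Lemma 1. What remains is the quadratic form of the kernel $\kappa(u)=\pi^{-1/2}\int_0^{\sqrt\lambda}g_r(u)\,dr$. By (2) and the inequality $1-g_r(u)\le|u|^2/r^2$,
$$\kappa(u)=\sqrt{\lambda/\pi}-|u|+O(|u|^2/\sqrt\lambda).$$
Also $0\le\kappa(u)\le e^{-|u|^2/\lambda}$. Points of different rings are at least half as far apart as the centers, so such pairs contribute $O(\lambda^2B)$ in total.

Let $\sigma|_a$ be the restriction of $\sigma$ to a bad ring $a$, and let $q$ be its sum. The pairs inside $a$ contribute
$$q^2\sqrt{\lambda/\pi}+E(\sigma|_a)+O(\lambda^{3/2}).$$
If $q\ne0$, then $|q|\ge2$ and this is at least $\sqrt\lambda-O(\lambda)$. If $q=0$, then by Lemma 10(a) it is at least $(e_0+\Omega(1))r_a-O(\lambda^{3/2})$. Since $r_a=\Theta(\lambda)$, for small $\lambda$ we get
$$E(\sigma_1)\ge e_0\sum_{a\text{ bad}}r_a+\Omega(\lambda B).$$
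Together with (5), this proves the lemma. ∎

The other two proofs use the symmetry that allows wires to cross. Consider a window of direction $i$ at a grid point $p$. Let $T_i$ be the sum of its vectors $\beta_a$, taken with the radii they had before Step 3. Reflection in the hyperplane $x_i=p_i$ maps each ring of the window to a ring whose index has the opposite parity. So it maps $T_i$ to $-T_i$. The same reflection preserves distances and fixes every $\alpha(p',r')$ with center on that hyperplane. Hence
$$E\big(T_i,\alpha(p',r')\big)=0\quad\text{for every }r'\text{ and every }p'\text{ on another grid line through }p. \tag{6}$$

**Proof of Lemma 12:** In this proof the constants depend on neither $\rho$ nor $\lambda$. A *break* is a pair of consecutive rings of a wire with $s_a\neq s_b$. Take a wire of direction $i$ with $w\ge1$ breaks and set all its $s_a$ to $1$. It is enough to show that this decreases $E_{\rm loc}$.

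The terms within the wire change by $4\sum E(\beta_a,\beta_b)$, where the sum is over the unordered pairs that had $s_a\ne s_b$. Put $J=\lambda^{2m}h_i\Phi(e_i)$. For rings $j$ steps apart, Lemma 10(c) gives
$$E(\beta_a,\beta_b)=(-1)^j\,t_at_b\,(1+O(\lambda))\,J\,j^{1-2m},$$
where $t_a=2$ if $a$ was enlarged and $t_a=1$ otherwise. For small $\lambda$, this is at most $-J/2$ when $j=1$, and it is always at most $8Jj^{1-2m}$ in absolute value. At most $jw$ pairs that are $j$ steps apart have different signs. So the change within the wire is at most
$$4wJ\Big(-\frac12+8\sum_{j\ge2}j^{2-2m}\Big)\le-wJ\le-\Omega(w\rho\lambda^{2m}).$$

Next consider any two windows at the same grid point, with spacings $h<h'$. By Lemma 10(c), the sum of $|E(\beta_a,\beta_b)|$ over their pairs is at most a constant times
$$\lambda^{2m}(hh')^m\sum_{\xi\in h(\mathbb Z+1/2)}\ \sum_{\xi'\in h'(\mathbb Z+1/2)}(\xi^2+\xi'^2)^{1/2-m}=O\big(\lambda^{2m}\,h\,(h/h')^{m-2}\big)=O(\lambda^{2m}).$$
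The last step uses $h\le\rho^d$ and $h/h'\le1/\rho$.

By (6), a window of our wire that contains no break and no enlarged ring has zero total interaction with the other windows at its grid point. This holds both before and after the change. There are at most $w+\Delta=O(w)$ other windows on the wire. So the terms between wires change by $O(w\lambda^{2m})$. For large $\rho$ the total change is negative. ∎

**Proof of Lemma 13:** The terms within a straight wire do not depend on its sign. A window of direction $i$ on a wire with sign $s$ carries the vector $s(T_i+D_i)$. Here $D_i$ is the change made in Step 3, and $D_i=0$ if no ring of the window was enlarged. By (6), two windows at the same grid point, with signs $s$ and $s'$, contribute exactly $2ss'E(D_i,D_j)$. By Lemma 9(a), this vanishes unless their lines form a link.

Consider a link between directions $i<j$ that demands opposite signs. Both enlarged rings have even index, and enlarging a ring doubles $r^m$. Put $u=(h_ie_i-h_je_j)/2$. Four applications of Lemma 10(c) give
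$$E(D_i,D_j)=\lambda^{2m}(h_ih_j)^m\Big((4-2-2+1)\,\Phi(u)+O(\lambda|u|^{1-2m})\Big).$$
For large $\rho$, the direction of $u$ is close to $-e_j$, so $\Phi(u)>0$. For small $\lambda$, the value $E(D_i,D_j)$ is then a positive constant, which we call $c_{ij}/4$.

If the link demands equal signs, then $D_j$ is replaced by the negative of its mirror image in the hyperplane $x_j=p_j$. This reflection fixes $D_i$, so $E(D_i,D_j)=-c_{ij}/4$.

In both cases the link contributes $-c_{ij}/2$ when it is satisfied and $c_{ij}/2$ when it is violated. ∎

With these three lemmas, Theorem 2 is proved.
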